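\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\meq}{m_{\mathrm{eq}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[A Counting Proof for Sample Reuse]
{Sample Reuse in Robustness Analysis --- A Counting Proof of the Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The sample reuse algorithm supplies $N$ simulations at every point of a grid of uncertainty radii in $[a/\lambda,a]$. For homogeneous star-shaped uncertainty sets in dimension $d$, Chen, Zhou and Aravena showed that it performs fewer than $N(1+d\ln\lambda)$ simulations on average, whatever the grid. We prove this by counting, for each radius, the samples that can be used there, and integrating the count. The proof solves no recursion and needs neither the cost of an individual grid point nor the distribution of the reused samples. We then deduce their bound on the expected size of the matrix of violations directly from the bound on simulations, in place of five lemmas and a limiting argument.
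\end{abstract}

\maketitle

\section{Introduction}

Probabilistic robustness analysis asks what proportion of the admissible uncertainties a control system tolerates (see, e.g., \cite{BLT,SR}). If $\B_r$ is the uncertainty set of radius $r$, this proportion is
\[
\PP(r)=\frac{\vol\{X\in\B_r : X \text{ meets the robustness requirement}\}}{\vol(\B_r)}.
\]
The guarantees of Barmish, Lagoa and Tempo \cite{BLT} involve the infimum of $\PP$ over a range of radii, so $\PP$ has to be estimated on a fine grid. With $m$ grid points and $N$ samples for each, separate experiments cost $mN$ simulations. The sample reuse algorithm of Chen, Zhou and Aravena \cite{C0} avoids most of this cost on fine grids by passing samples from larger sets down to smaller ones. The main theorem of their later paper \cite[Theorem 1]{CZA} bounds the expected number of simulations independently of the grid. A companion result \cite[Theorem 5]{CZA} does the same for memory.

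The proofs of the main theorem known to us all begin by finding the cost of each grid point. In \cite{C0}, the expected costs are shown to satisfy a triangular linear system, which is solved by induction. In \cite{CZA}, the solution is quoted and its sum is estimated by a logarithmic inequality. The same steps are carried out for general nested sets in \cite{CAZ}. Chen \cite{Chen} shows that the pooled samples at each radius are independent and uniform, which also determines the expected costs. He then finds the joint law of the costs and obtains the bound from a comparison with a Poisson variable. The proof of the memory bound in \cite{CZA} starts from the same expected costs. It uses five lemmas, including a Taylor estimate and monotonicity under refinement of the grid, and ends with a limit of Riemann sums.

In this paper we show that the individual costs are not needed. No radius, on the grid or off it, is served by more than $N$ samples. One integration of this inequality gives the main theorem. The memory bound follows by applying that theorem to the upper parts of the grid. Neither proof relies on a result from the literature.

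Some of the ingredients are older. At the grid points, our count is the linear system of \cite[Lemma 4]{C0} and \cite[Lemma 1]{CAZ}. Our contribution is to extend it to the intermediate radii and to integrate it instead of solving it. The weight in the integral is the logarithmic volume scale, on which a uniform sample lies on average one unit below the boundary of its set. This fact underlies Skilling's nested sampling \cite{Sk} and the algorithm of Huber and Schott \cite{HS}. The same weight appears in \cite[Theorem 5]{Chen} as a limiting density of samples.

Section \ref{engpS} describes the algorithm and states the bound on simulations. Section \ref{memS} treats memory, and corrects by one a row count stated in \cite{CZA}. The two proofs are given in the Appendices. Numbered results are cited from the arXiv versions of the references.

\section{Equivalent Number of Grid Points}\label{engpS}

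As in \cite{CZA}, the uncertainty sets are homogeneous and star-shaped. Thus $\B_r=r\B_1$, where $\B_1\subset\mathbb{R}^d$ is measurable, has finite positive volume, and satisfies $c\B_1\subseteq\B_1$ for $0\le c\le 1$. The sets $\B_r$ increase with $r$, and $\vol(\B_r)=r^d\vol(\B_1)$. Fix an integer $N\ge1$, numbers $a>0$ and $\lambda>1$, and any grid
\[
a/\lambda=r_1<r_2<\cdots<r_m=a.
\]

The sample reuse algorithm runs through stages $j=m,m-1,\dots,1$. At stage $j$ it draws fresh independent uniform samples from $\B_{r_j}$, just enough of them to bring the number of samples lying in $\B_{r_j}$, old and new, up to $N$. (The old samples in $\B_{r_j}$ are among the $N$ collected for $\B_{r_{j+1}}$, so there are never too many.) The number $\n_j$ of fresh samples is determined before stage $j$ begins, and $\n_m=N$. Each fresh sample costs one simulation. With $\n=\sum_j\n_j$, the \emph{equivalent number of grid points} is
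\[
\meq=\E[\n]/N.
\]

We say that a sample drawn at stage $j$ \emph{covers} the radius $r$ if $r\le r_j$ and the sample lies in $\B_r$. In these terms, the rule of the algorithm is that \emph{every grid point is covered by exactly $N$ samples}.

\begin{theorem}[{\cite[Theorem 1]{CZA}}]\label{main}
For every grid and every sample size $N$,
\[
\meq<1+d\ln\lambda .
\]
\end{theorem}

The proof is in Appendix \ref{appA}. Its idea is to measure the interval $[a/\lambda,a]$ by a unit mass at $a/\lambda$ together with the density $d/r$. The whole interval then has measure $1+d\ln\lambda$. The radii covered by one sample have expected measure exactly $1$, at whichever stage the sample is drawn, and no radius is covered more than $N$ times.

The following remarks are by-products of the proof. They are not used in it.

\begin{remark}
Let $C(r)$ be the expected number of samples that cover $r$. The sum in \eqref{count} shows that $C(r)=(r/r_{i+1})^d\,C(r_{i+1})=N(r/r_{i+1})^d$ for $r_i<r\le r_{i+1}$. The equality in \eqref{total} therefore gives the exact formula of \cite[Theorem 1]{C0},
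\[
\meq=1+\sum_{i=1}^{m-1}\left[1-\left(\frac{r_i}{r_{i+1}}\right)^{d}\right].
\]
For a geometric grid this tends to $1+d\ln\lambda$ as $m\to\infty$, so the bound is sharp.
\end{remark}

\begin{remark}
For arbitrary nested measurable sets with volumes $0<v_1<\cdots<v_m<\infty$, take $r_j=v_j$ and $d=1$. Then \eqref{count} holds at the grid points by the same count, and between them by the scaling in Remark 1. The rest of the proof is unchanged and gives the bound $\meq<1+\ln(v_m/v_1)$ of \cite{CAZ}.
\end{remark}

\section{Complexity of Memory}\label{memS}

Let the set of uncertainties that violate the robustness requirement be measurable. Among the first $k$ samples, where $1\le k\le\n$, let $s(i,k)$ be the number that cover $r_i$. Let $v(i,k)$ be the number of these that violate the requirement. The samples that cover $r_i$ are the first $N$ to fall in $\B_{r_i}$, so these are the counters of \cite[Section 6.1]{CZA}.

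Each counter is a step function of $i$ and is stored in a matrix with two columns. A row holds an index and the value taken from that index until the next row begins. The \emph{matrix of sample sizes} $S^k$ has one row for each maximal interval on which $s(\cdot,k)$ is constant. The \emph{matrix of violations} $V^k$ starts from the single row $(1,0)$ and is changed only by violating samples. Such a sample, drawn at stage $j$, covers consecutive grid points $r_i,\dots,r_j$ and adds one to their counters. To record this, rows are inserted at index $i$ and, if $j<m$, at index $j+1$, unless they are already present \cite[Section 6.2.2]{CZA}.

For $a/\lambda\le x\le a$, put
\[
P_e(x)=1-\inf_{a/\lambda\le y\le x}\PP(y).
\]
Let $\rho_0=\sup\{r:\PP(r)=1\}$ and $\hbar=\max(\min(\lambda,a/\rho_0),1)$. Here $\sup\emptyset=0$, $a/0=\infty$ and $a/\infty=0$.

\begin{theorem}[{cf.\ \cite[Theorem 5]{CZA}}]\label{memory}
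For every grid and every sample size $N$, the following hold.
\begin{description}
\item[(I)] Each $S^k$ has at most $N+1$ rows, and at most $N$ of them have a nonzero count.
\item[(II)] The expectation of the largest number of rows of $V^k$, over all $k$, is at most
\[
1+N\left[P_e(a)+2d\int_{a/\hbar}^{a}\frac{P_e(x)}{x}\,\dd x\right]
\le 1+NP_e(a)\,(1+2d\ln\hbar).
\]
\end{description}
\end{theorem}

The proof is in Appendix \ref{appB}.

\begin{remark}
Part (II) is the bound of \cite{CZA}, with the same constants. Part (I) is stated there with $N$ rows in all, which overlooks a possible first row with count zero. For example, if $N=1$ and the first sample falls outside $\B_{r_1}$, the initialization in \cite{CZA} already produces two rows.
\end{remark}

\section{Conclusion}

For homogeneous star-shaped uncertainty sets, the bound on the expected number of simulations comes from a single observation: no radius is covered by more than $N$ samples. The bound on the expected size of the matrix of violations is a corollary of it. The expected costs of the individual grid points play no part in either proof.

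\appendix

\section{Proof of Theorem \ref{main}}\label{appA}

Let $r_1\le r\le r_m$. A sample that covers $r$ also covers the smallest grid point $r_i\ge r$, so at most $N$ samples cover $r$. Given $\n_j$, each sample of stage $j$ covers a radius $r\le r_j$ with probability $(r/r_j)^d$. Taking expectations,
\begin{equation}\label{count}
C(r):=\sum_{j:\,r_j\ge r}\E[\n_j]\left(\frac{r}{r_j}\right)^{d}\le N .
\end{equation}
The inequality is strict for $r_{m-1}<r<r_m$, where $C(r)=N(r/r_m)^d$. Now multiply the identity
\[
1=\left(\frac{r_1}{r_j}\right)^{d}+d\int_{r_1}^{r_j}\left(\frac{r}{r_j}\right)^{d}\frac{\dd r}{r}
\]
by $\E[\n_j]$ and sum over $j$. This gives
\begin{equation}\label{total}
\E[\n]=C(r_1)+d\int_{r_1}^{r_m}C(r)\,\frac{\dd r}{r}<N+Nd\ln\lambda ,
\end{equation}
which is the theorem. \qed

\section{Proof of Theorem \ref{memory}}\label{appB}

\subsection*{Proof of statement (I)}
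The counter $s(i,k)$ is the smaller of $N$ and the number of the first $k$ samples that lie in $\B_{r_i}$. It is therefore nondecreasing in $i$, with values in $\{0,1,\dots,N\}$, and each value accounts for at most one row. \qed

\subsection*{Proof of statement (II)}
We count rows as in \cite[Lemma 5]{CZA}. A violating sample creates at most one row at stage $m$, and at most two at any other stage. The expected number of violating samples drawn at stage $j$ is $\E[\n_j](1-\PP(r_j))\le\E[\n_j]P_e(r_j)$. Hence the expectation in (II) is at most
\begin{equation}\label{rows}
1+NP_e(a)+2\sum_{j<m}\E[\n_j]\,P_e(r_j).
\end{equation}

Fix $t\in[0,1]$. As $P_e$ is nondecreasing, the indices $j<m$ with $P_e(r_j)>t$, if there are any, form an interval $i,\dots,m-1$. Stages $m,\dots,i$ are the sample reuse algorithm for the grid $r_i<\cdots<r_m$. Theorem \ref{main} for this grid, together with $\n_m=N$, bounds $\sum_{j=i}^{m-1}\E[\n_j]$ by $Nd\ln(a/r_i)$. Since $P_e>t$ on $[r_i,a]$, we obtain
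\[
\sum_{j<m}\E[\n_j]\,\mathbf{1}\{P_e(r_j)>t\}\le Nd\int_{a/\lambda}^{a}\mathbf{1}\{P_e(x)>t\}\,\frac{\dd x}{x}.
\]
This also holds when there is no such index. Integrating over $t\in[0,1]$ yields
\begin{equation}\label{layer}
\sum_{j<m}\E[\n_j]\,P_e(r_j)\le Nd\int_{a/\lambda}^{a}\frac{P_e(x)}{x}\,\dd x .
\end{equation}

If $a/\lambda\le x<a/\hbar$, then $x<\rho_0$. The violating set then has volume zero in $\B_x$, so $P_e(x)=0$. The integral in \eqref{layer} may thus start at $a/\hbar$, and substitution in \eqref{rows} gives the first bound. The second follows from $P_e(x)\le P_e(a)$. \qed

\end{document}
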